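# A Tangent-Line Proof of a Kantorovich-Like Convergence Theorem for Newton's Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Argyros and George proved a semi-local convergence theorem for Newton's method in Banach spaces. It assumes that the derivative is invertible at the starting point and satisfies a radius-dependent Lipschitz condition on a ball. It also assumes that the scalar majorant has exactly one zero below the radius of the ball and is non-positive at that radius. We give a short, self-contained proof of the full theorem. The operator and its majorant are treated as one convex map on an ordered space. The contraction principle gives the solution, and a single three-line induction gives the behavior of both Newton sequences and both error bounds. The center-Lipschitz hypotheses of the original statement are not needed.

**KEYWORDS** Banach space; Newton's method; majorant; order convexity; semi-local convergence

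**AMS SUBJECT CLASSIFICATION** 65J15; 49M15; 47J25

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $B_1,B_2$ are Banach spaces and $F:D\subseteq B_1\to B_2$ is Fréchet differentiable. Nonlinear systems, integral equations and boundary value problems take this form, and they are commonly solved by Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{1.2}$$

Kantorovich [8] established convergence by comparing $\{x_n\}$ with the Newton sequence $\{s_n\}$ of a scalar function $\psi$. Ortega [11] and Ferreira and Svaiter [7] gave simplified proofs for a constant Lipschitz bound. Zabrejko and Nguen [14] let the bound depend on the distance from $x_0$, and general majorants were studied further by Wang [13] and in [6]. Lecerf and Saadé [9] gave a concise proof of a general version. Argyros and George [2, Theorem 2.1] imposed the Lipschitz condition only on a restricted ball. Their theorem is the subject of this paper.

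The proofs in [2] and [7] have four parts:

1. a separate study of the scalar sequence;
2. an induction bounding the Newton steps;
3. a Cauchy argument, followed by a check that the limit solves (1.1);
4. a second induction, for uniqueness.

The proof in [2] also refers to [14] for the first part and for the main remainder estimate.

The proof below finds the solution $x^*$ first. Write $(u,a)\le(v,b)$ when $\|v-u\|\le b-a$, and let $s_-$ be the first zero of $\psi$. The location of the iterates, the monotonicity of $\{s_n\}$ and both error bounds are then one statement:

$$(x_0,s_0)\le(x_1,s_1)\le(x_2,s_2)\le\cdots\le(x^*,s_-). \tag{1.3}$$

After a normalization, the map $(F,\psi)$ lies above its tangents in this order. So (1.3) follows from the usual argument for a decreasing convex function of one variable. That argument, which is part 1 of the list, now does the work of part 2 as well. Parts 3 and 4 give way to one application of the contraction principle.

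The ingredients are known. The order goes back to Bishop and Phelps [5], and Baranga [4] used it for fixed points. Monotone Newton iteration for convex operators is due to Baluev [3] and Vandergraft [12]. The closest earlier idea is Meyer's notion of a Banach space with a convergence structure [10] (see also [1]). There, pairs of points and majorants are ordered by a cone so as to unify the monotone and Kantorovich theories. The subdivision in Step 1 below is that of [14]. Step 2 uses Kantorovich's modified Newton map [8], and excludes distant zeros as in [7, Corollary 12].

The contribution is the arrangement of these ideas into a proof with one tangent inequality and one induction, using no general theorem on ordered spaces. The step-by-step comparison above is with [2] and [7]; we have not made one with [9] or [10].

Section 2 contains the theorem and its entire proof. Section 3 treats a double zero of $\psi$, which the theorem excludes. Section 4 gives special cases and an example.

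## 2. Semi-local convergence analysis

We denote open and closed balls by $U(v,\rho)$ and $\bar U(v,\rho)$, and the bounded linear operators from $B_1$ to $B_2$ by $\ell(B_1,B_2)$. Fix $x_0\in D$ with $F'(x_0)^{-1}\in\ell(B_2,B_1)$, numbers $R_0>0$ and $\eta\ge0$, and a continuous non-decreasing function $L:[0,R_0]\to\mathbb R_{\ge0}$. The conditions on $F$ are

$$\|F'(x_0)^{-1}F(x_0)\|\le\eta \tag{2.1}$$

and, for all $r\in[0,R_0)$ and $u,v\in\bar U(x_0,r)\cap D$,

$$\|F'(x_0)^{-1}(F'(u)-F'(v))\|\le L(r)\|u-v\|. \tag{2.2}$$

The majorant and its Newton sequence are

$$\psi(t)=\eta-t+\int_0^tL(s)(t-s)\,ds,\qquad s_0=0,\quad s_{n+1}=s_n-\frac{\psi(s_n)}{\psi'(s_n)}. \tag{2.3}$$

Since $\psi'(t)=-1+\int_0^tL(s)\,ds$, the function $\psi$ is convex.

Order $B_1\times\mathbb R$ by

$$(u,a)\le(v,b)\iff\|v-u\|\le b-a. \tag{2.4}$$

By the triangle inequality, sums and integrals of elements $\ge0$ are again $\ge0$. A pair $(A,\alpha)\in\ell(B_1,B_1)\times\mathbb R$ acts by $(h,k)\mapsto(Ah,\alpha k)$. Call the pair *positive* if $\|A\|\le\alpha$. It then maps elements $\ge0$ to elements $\ge0$.

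Apart from calculus, we use two textbook facts.

- *Banach lemma.* If $A\in\ell(B_1,B_1)$ and $\|I+A\|\le c<1$, then $A$ is invertible and $\|A^{-1}\|\le1/(1-c)$.
- *Contraction principle.* If a differentiable map $G$ sends a closed ball of $B_1$ into itself and $\|G'\|\le c<1$ on the ball, then $G$ has exactly one fixed point there.

**Theorem 2.1.** *Let $F:D\subseteq B_1\to B_2$ be Fréchet differentiable, with $F'(x_0)^{-1}\in\ell(B_2,B_1)$ and $U(x_0,R_0)\subseteq D$. Assume (2.1) and (2.2). Assume also that $\psi$ has exactly one zero $s_-$ in $[0,R_0)$ and that $\psi(R_0)\le0$. Then:*

(a) *The numbers $s_n$ are well defined, lie in $[0,s_-]$, and form a non-decreasing sequence with limit $s_-$.*

(b) *The Newton iterates $x_n$ are well defined, lie in $\bar U(x_0,s_-)$, and converge to a point $x^*$ which is the only solution of (1.1) in $U(x_0,R_0)$. For all $n\ge0$,*

$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n,\qquad\|x^*-x_n\|\le s_--s_n. \tag{2.5}$$

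*Proof.* Replacing $F$ by $-F'(x_0)^{-1}F$ changes neither its zeros nor its Newton iterates. After a translation, we may therefore assume that $B_2=B_1$, $x_0=0$ and $F'(0)=-I$. Convexity and the hypotheses on $\psi$ give

$$\psi<0\ \text{ on }(s_-,R_0),\qquad\text{hence}\qquad\psi'(s_-)<0. \tag{2.6}$$

For $p=(u,a)\ge0$ with $a<R_0$, put

$$\Phi(p)=(F(u),\psi(a)),\qquad\Phi'(p)=(F'(u),\psi'(a)).$$

The pairs $p_n=(x_n,s_n)$ are the Newton iterates of $\Phi$ from $p_0=0$, and (2.1) says that $\Phi(0)\ge0$.

**Step 1: $\Phi$ lies above its tangents.** Let $0\le p=(u,a)\le q=(v,b)$ with $b<R_0$. The points $(u_i,a_i)=p+\frac iN(q-p)$, $0\le i\le N$, increase with $i$. Thus $u_{i-1},u_i\in\bar U(0,a_i)$ and $\|u_i-u_{i-1}\|\le a_i-a_{i-1}$. By (2.2),

$$\|F'(v)-F'(u)\|\le\lim_{N\to\infty}\sum_{i=1}^NL(a_i)(a_i-a_{i-1})=\psi'(b)-\psi'(a). \tag{2.7}$$

That is, $\Phi'(q)-\Phi'(p)$ is positive. Applying this along the segment from $p$ to $q$, we obtain

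$$\Phi(q)-\Phi(p)-\Phi'(p)(q-p)=\int_0^1\big[\Phi'(p+\theta(q-p))-\Phi'(p)\big](q-p)\,d\theta\ \ge\ 0. \tag{2.8}$$

**Step 2: the solution.** Put $G(v)=v+F(v)$ and take $p=0$ in (2.7) and (2.8). The latter reads $q+\Phi(q)\ge\Phi(0)\ge0$. Hence

$$\|G'(v)\|\le1+\psi'(b),\qquad\|G(v)\|\le b+\psi(b)\qquad\text{whenever }\|v\|\le b<R_0. \tag{2.9}$$

With $b=s_-$, this and (2.6) show that $G$ is a contraction of $\bar U(0,s_-)$ into itself. So $F$ has exactly one zero $x^*$ in that ball. If $v$ is any zero in $U(0,R_0)$, then $b=\|v\|$ gives $\psi(\|v\|)\ge0$. Thus $\|v\|\le s_-$ by (2.6), and $v=x^*$.

The point $p^*=(x^*,s_-)$ satisfies $p^*\ge0$ and $\Phi(p^*)=0$.

**Step 3: the iterates.** Suppose that $0\le p_n\le p^*$ and $\Phi(p_n)\ge0$, as is true for $n=0$. Then $\psi'(s_n)\le\psi'(s_-)<0$. By (2.9) and the Banach lemma, $F'(x_n)$ is invertible and $\|F'(x_n)^{-1}\|\le-1/\psi'(s_n)$. In other words, $A_n=-\Phi'(p_n)^{-1}$ exists and is positive. So $p_{n+1}$ is defined and, using (2.8) in the last two lines, we get in turn

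$$p_{n+1}-p_n=A_n\Phi(p_n)\ge0, \tag{2.10}$$

$$p^*-p_{n+1}=A_n\big[\Phi(p^*)-\Phi(p_n)-\Phi'(p_n)(p^*-p_n)\big]\ge0, \tag{2.11}$$

$$\Phi(p_{n+1})\ge\Phi(p_n)+\Phi'(p_n)(p_{n+1}-p_n)=0. \tag{2.12}$$

By induction, $0\le p_n\le p_{n+1}\le p^*$ for all $n$. In view of (2.4), this is (2.5) together with $\|x_n\|\le s_n\le s_{n+1}\le s_-$.

Finally, the limit $s$ of $\{s_n\}$ satisfies $\psi(s)=\lim\psi'(s_n)(s_n-s_{n+1})=0$. Hence $s=s_-$, and $x_n\to x^*$ by (2.5). □

**Remark 2.2.**

(a) Theorem 2.1 contains [2, Theorem 2.1]. That result also assumes the center-Lipschitz condition
$$\|F'(x_0)^{-1}(F'(u)-F'(x_0))\|\le K(r)\|u-x_0\|,\qquad u\in\bar U(x_0,r)\cap D,$$
with $K\le L$, and it defines $R_0$ in terms of $K$. Here $R_0$ may be chosen in any way, and $K$ is not used.

(b) Condition (2.2) follows at once from the restricted Lipschitz condition [2, (2.4)]. That condition is a standing assumption in [2, Section 2] and is used in the proof there, although the statement of the theorem does not repeat it. Example 4.1 shows that it cannot be omitted.

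## 3. Semi-local convergence for $\psi'(s_-)=0$

By (2.6), the zero of $\psi$ in Theorem 2.1 is always simple. For a double zero $G$ need not be a contraction, but the method still applies. Nothing in this section is needed for Theorem 2.1.

**Proposition 3.1.** *Let $F:D\subseteq B_1\to B_2$ be Fréchet differentiable, with $F'(x_0)^{-1}\in\ell(B_2,B_1)$ and $U(x_0,R_0)\subseteq D$. Assume (2.1) and (2.2). Assume also that $\psi$ has a smallest zero $s_-$ in $[0,R_0)$ and that $\psi'(s_-)=0$. Then (a) and (b) of Theorem 2.1 hold, with uniqueness in $\bar U(x_0,s_-)$ instead of $U(x_0,R_0)$.*

*Proof.* Normalize as before. Inequalities (2.7)–(2.9) remain valid. Since $\psi'(0)=-1$, we have $s_->0$. On $[0,s_-)$ we have $\psi>0$, and hence $\psi'<0$ by convexity.

The map $T(p)=p+\Phi(p)$ preserves order. Indeed, for $p$ and $q$ as in Step 1, (2.8) and (2.9) give

$$T(q)-T(p)\ge\big(G'(u),1+\psi'(a)\big)(q-p)\ge0.$$

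Also $T(0)\ge0$, and the non-decreasing function $t+\psi(t)$ maps $[0,s_-]$ into itself. So the sequence $T^k(0)$ is well defined and non-decreasing, with second coordinates in $[0,s_-]$. By (2.4) it is Cauchy. Its limit is a zero of $\Phi$, so $F$ has a zero in $\bar U(0,s_-)$.

Let $x^*$ be any such zero. Repeat Step 3 with $s_n<s_-$ added to the induction hypothesis, which ensures that $\psi'(s_n)<0$. The second coordinate of the bracket in (2.11) is

$$\int_{s_n}^{s_-}\big(\psi'(t)-\psi'(s_n)\big)\,dt>0,$$

so $s_{n+1}<s_-$. We obtain (a), (2.5), $\|x_n\|\le s_-$ and $x_n\to x^*$ as before. Since $\{x_n\}$ has only one limit, the zero is unique in $\bar U(0,s_-)$. □

## 4. Special cases and examples

In both cases below, we assume that $F'(x_0)^{-1}\in\ell(B_2,B_1)$, that $U(x_0,R_0)\subseteq D$ and that (2.1) holds.

**Case 4.1 (constant $L$).** Let (2.2) hold with a constant $L>0$, so that $\psi(t)=\eta-t+Lt^2/2$. If $2L\eta<1$, the zeros of $\psi$ are $s_\pm=(1\pm\sqrt{1-2L\eta})/L$, and Theorem 2.1 applies when $s_-<R_0\le s_+$. If $2L\eta=1$, Proposition 3.1 applies when $R_0>1/L$.

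**Case 4.2 ($m\ge2$).** Let $F$ be $m$ times differentiable, with $\|F'(x_0)^{-1}F^{(i)}(x_0)\|\le c_i$ for $2\le i\le m$. Let (2.2) hold with $F^{(m)}(u)-F^{(m)}(v)$ in place of $F'(u)-F'(v)$, and with a continuous non-decreasing $L_m\ge0$ in place of $L$. As in [2, Section 3], put

$$g_m(t)=\eta-t+\sum_{i=2}^mc_i\frac{t^i}{i!}+\int_0^tL_m(s)\frac{(t-s)^m}{m!}\,ds.$$

For $u\in U(x_0,R_0)$, the subdivision of Step 1 gives

$$\|F'(x_0)^{-1}F^{(i)}(u)\|\le g_m^{(i)}(\|u-x_0\|)$$

for $i=m$. Integration along $[x_0,u]$ then gives the same bound for $i=m-1,\dots,2$. Hence (2.2) holds with $L=g_m''$, and $\psi=g_m$. Theorem 2.1 applies whenever $g_m$ has exactly one zero in $[0,R_0)$ and $g_m(R_0)\le0$.

**Example 4.1.** Let $D=B_1=B_2=\mathbb R$ and $x_0=0$. Let $w$ be the continuous function that vanishes outside $[0,\frac{13}{48}]$, equals $\frac14$ at $\frac14$, and is affine on $[0,\frac14]$ and on $[\frac14,\frac{13}{48}]$. Define

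$$F(x)=\tfrac14-x+\int_0^xw(t)\,dt.$$

Since $|F'(x)-F'(0)|\le|x|$, the center-Lipschitz condition holds with $K=1$. With $L=1$, $\eta=\frac14$ and $R_0=1$, every hypothesis of Theorem 2.1 except (2.2) is satisfied. We find

$$x_1=s_1=\tfrac14,\qquad x_2=s_2=\tfrac7{24},\qquad F(x_2)=-\tfrac1{128},\qquad F'(x_2)=-1.$$

Therefore

$$|x_3-x_2|=\tfrac1{128}>\tfrac1{816}=s_3-s_2,$$

and (2.5) fails. So the center-Lipschitz condition with $K\le L$ cannot replace (2.2).

## References

[1] Argyros, I. K. (2008). Solving equations using Newton's method under weak conditions on Banach spaces with a convergence structure. *Rev. Anal. Numér. Théor. Approx.* 37(1):17–26.

[2] Argyros, I. K., George, S. (2019). Kantorovich-like convergence theorems for Newton's method using restricted convergence domains. *Numer. Funct. Anal. Optim.* 40(3):303–318.

[3] Baluev, A. (1952). On the method of Chaplygin (in Russian). *Dokl. Akad. Nauk SSSR* 83:781–784.

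[4] Baranga, A. (1991). The contraction principle as a particular case of Kleene's fixed point theorem. *Discrete Math.* 98:75–79.

[5] Bishop, E., Phelps, R. R. (1963). The support functionals of a convex set. *Proc. Sympos. Pure Math.* 7:27–35.

[6] Ferreira, O. P., Svaiter, B. F. (2009). Kantorovich's majorants principle for Newton's method. *Comput. Optim. Appl.* 42:213–229.

[7] Ferreira, O. P., Svaiter, B. F. (2012). Kantorovich's theorem on Newton's method. arXiv:1209.5704.

[8] Kantorovich, L. V., Akilov, G. P. (1982). *Functional Analysis*. Oxford: Pergamon Press.

[9] Lecerf, G., Saadé, J. (2016). A short survey on Kantorovich-like theorems for Newton's method. *ACM Commun. Comput. Algebra* 50(1):1–11.

[10] Meyer, P. W. (1992). A unifying theorem on Newton's method. *Numer. Funct. Anal. Optim.* 13:463–473.

[11] Ortega, J. M. (1968). The Newton-Kantorovich theorem. *Amer. Math. Monthly* 75(6):658–660.

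[12] Vandergraft, J. S. (1967). Newton's method for convex operators in partially ordered spaces. *SIAM J. Numer. Anal.* 4:406–432.

[13] Wang, X. (1999). Convergence of Newton's method and inverse function theorem in Banach space. *Math. Comp.* 68(225):169–186.

[14] Zabrejko, P. P., Nguen, D. F. (1987). The majorant method in the theory of Newton-Kantorovich approximations and the Pták error estimates. *Numer. Funct. Anal. Optim.* 9(5/6):671–684.
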